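# Bounds on the Critical Storage Size of Grid-Connected Photovoltaic Systems: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the bounds of Ru, Kleissl, and Martinez on the critical battery capacity of a grid-connected photovoltaic (PV) system, the capacity beyond which the optimal operating cost stops decreasing. Their theorem cannot be proved at full strength, because its upper bound is false, even with their own tariff and battery parameters. We prove the valid part in a few lines from one energy balance. This gives the lower bound as stated, and the upper bound as stated if the discharging rate is unconstrained. For the actual model and any piecewise constant tariff, we prove a corrected upper bound, which equals the original one under an explicit condition. Examples show that both correction terms are needed, and that for a general price the critical capacity may not exist.

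## I. Introduction

A battery lets the owner of a PV system move energy from cheap hours to expensive ones while keeping grid purchases below a prescribed limit. That limit also restricts how much energy can be collected in a given period. One therefore expects additional capacity to become worthless at some point, and an explicit bound on this point tells a designer which sizes to examine.

Saturation of the value of storage has been studied in several models. In [1], Ru, Kleissl, and Martinez consider an aging battery whose power rating is proportional to its usable capacity. Their main result [1, Proposition 5] states explicit lower and upper bounds on the critical capacity. The same authors treat a related sizing problem in [2]. In [3], saturation is studied for stochastic prices and fixed rate limits. In [4], [5], optimal arbitrage is characterized by a reference price for stored energy, and in [6], lossy storage problems are made convex by a change of variables. In [7], it is noted for a two-period market that a long off-peak period makes the power limit bind only during on-peak discharge.

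In this paper, we simplify the proof of [1, Proposition 5] as far as that statement is true, and repair the rest. The argument in [1] checks the storage limit and the charging limit, but omits the discharging limit. A battery that never fills can still be worth enlarging, since a larger one sells faster during a short price peak. We know of no other proof of these bounds and of no earlier correction.

Our contributions are as follows: i) the valid part of the argument in [1] is replaced by one short estimate, which needs no analysis of the cost and no assumption on prices (Proposition 3); ii) the missing step is supplied by an elementary rescheduling of the discharge (Proposition 4), which leads to corrected bounds (Theorem 1); and iii) the original upper bound is refuted by two examples, in each of which the corrected bound is accurate to within 0.03%.

Section II recalls the model and the statement in [1]. The bounds are proved in Section III, and the counterexamples are given in Section IV. Section V concludes.

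## II. Problem Formulation

We use the model of [1] on the interval $[0,T]$. Write $x^\pm=\max(\pm x,0)$ and
$$E_f(t)=\int_0^t f(\tau)\,d\tau .$$
Integrals without limits are over $[0,T]$. Data and controls are bounded and measurable. Relations between rates or prices hold almost everywhere, and their suprema and infima are essential ones.

### A. Grid and Battery

Electricity is bought and sold at the price $p(t)\ge0$, whose supremum and infimum are $p_{\max}$ and $p_{\min}$. Grid purchases are limited to $D$. Hence the power $u$ that the battery draws from the AC bus satisfies
$$u(t)\le h(t):=D+\eta_{\rm pv}P_{\rm pv}(t)-P_{\rm load}(t),$$
where $\eta_{\rm pv}P_{\rm pv}$ is the converted PV output and $P_{\rm load}$ is the load. Let $M=\sup h$.

With converter efficiency $\eta\in(0,1]$, the stored energy changes at the rate $v=\eta u^+-u^-/\eta$. The battery starts empty, so its charge is $E_v$. Its capacity loss is $\Delta C=ZE_{v^-}$, where $Z>0$. A battery with initial capacity $C$ and minimum charging time $T_c>0$ must satisfy
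$$0\le E_v\le C-\Delta C,\qquad T_c|v|\le C-\Delta C .$$

### B. Cost Minimization

The cost is $J_0+\int pu+K\Delta C(T)$, where $J_0=\int p\,(P_{\rm load}-\eta_{\rm pv}P_{\rm pv})$ and $K>0$ is the unit cost of lost capacity.

As in [4], [6], we take $v$ as the control. The map $u\mapsto v$ is an increasing bijection, so $u\le h$ is equivalent to $v\le g$, where $g=\eta h^+-h^-/\eta$. We call $v$ *admissible* if
$$v\le g\quad\text{and}\quad E_v\ge0 .$$
These conditions do not involve $C$. The remaining constraints say that $N(v)\le C$, where
$$N(v)=\sup_t\Big[ZE_{v^-}(t)+\max\big(E_v(t),\,T_c|v(t)|\big)\Big]. \tag{1}$$
Put $a=p/\eta$ and $b=\eta p-KZ$, so that $a>b$. The cost equals $J_0+\Phi(v)$, where
$$\Phi(v)=\int(av^+-bv^-)=\int(a-b)v^++\int bv. \tag{2}$$
The optimal cost is therefore
$$J(C)=J_0+\inf\{\Phi(v): v\text{ admissible},\ N(v)\le C\},$$
with $\inf\emptyset=+\infty$. Clearly $J$ is non-increasing. Its infimum $J_*$ is the infimum of the cost over all admissible controls.

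### C. Storage Size Determination

**Problem 1** ([1]). Find the *critical capacity* $C^{\rm c}\ge0$, defined by $J(C)>J(C^{\rm c})$ for $C<C^{\rm c}$ and $J(C)=J(C^{\rm c})$ for $C\ge C^{\rm c}$.

If $C^{\rm c}$ exists, then $J(C^{\rm c})=J_*$. Proposition 5 of [1] asserts that $C^{\rm lb}\le C^{\rm c}\le C^{\rm ub}$, where
$$C^{\rm lb}=\frac{T_c}{\eta}\sup h^-,\qquad C^{\rm ub}=\max\Big(\eta T_c+\frac{ZT}{\eta},\ \eta T\Big)M,$$
under the following hypotheses:

- **(H1)** $h(0)\ge0$, $h$ is positive somewhere, and every instant with $h<0$ is preceded by one with $h>0$.
- **(H2)** $K<\eta\,(p_{\max}-p_{\min})/Z$.

## III. Bounds on $C^{\rm c}$

We do not need (H2). Throughout this section we assume only the following.

**Assumption 1.** $M>0$, and an admissible control exists.

The first condition is part of (H1). The second is taken for granted in [1], and without it $J\equiv+\infty$. Setting $G=\sup g=\eta M$ and $F=\sup g^-$, we have
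$$C^{\rm lb}=T_cF,\qquad C^{\rm ub}=\max\big(T_cG+ZGT/\eta^2,\ GT\big). \tag{3}$$

We first record a routine attainment fact. In [1], attainment is assumed.

**Proposition 1.** If $J(C)=J_*$ for some $C$, then $C^{\rm c}$ exists and $C^{\rm c}\le C$. Moreover, some admissible $v$ with $N(v)\le C^{\rm c}$ has cost $J_*$.

*Proof.* Controls with $N(v)\le C$ satisfy $|v|\le C/T_c$, so $J_*$ is finite. Let $c=\inf\{C':J(C')=J_*\}$. For $\varepsilon>0$, consider the nonempty set of admissible controls with $N(v)\le c+\varepsilon$ and cost at most $J_*+\varepsilon$. By (1) and (2), it is convex and bounded in $L^2[0,T]$. It is also closed, since $L^2$ convergence gives uniform convergence of $E_v$ and $E_{v^-}$, convergence of the cost, and almost everywhere convergence along a subsequence.

These nested sets are thus weakly compact and have a common point $v$. This control has cost $J_*$ and satisfies $N(v)\le c$. Hence $J(c)=J_*$, and $c$ solves Problem 1. ∎

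Next we estimate the value of a battery. This estimate is not needed for the bounds, but it will identify the optimal controls in Section IV.

**Proposition 2.** Let $\beta=(\sup b)^+$. Every admissible $v$ satisfies
$$\Phi(v)\ge-G\int(\beta-a)^+. \tag{4}$$
If $\beta>0$, equality holds exactly when $v^+=G$ where $a<\beta$, $v^+=0$ where $a>\beta$, $v^-=0$ where $b<\beta$, and $E_v(T)=0$.

*Proof.* Using $\beta$ as a reference price in the sense of [4], [5], write
$$\Phi(v)=\int(a-\beta)v^++\int(\beta-b)v^-+\beta E_v(T).$$
The last two terms are nonnegative, and $0\le v^+\le G$. Both claims follow. ∎

**Remark 1.** Since $a\ge\eta p_{\min}\ge0$, inequality (4) gives
$$J(C)\ge J_0-\eta^2MT\,\big(p_{\max}-p_{\min}-KZ/\eta\big)^+ .$$
This contains both cost estimates of [1, Proposition 4]. If (H2) fails and $h\ge0$, then $v=0$ is optimal and $C^{\rm c}=0$, which is the economic criterion of [1]. The proviso $h\ge0$ is absent there, but without it $v=0$ is not admissible.

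The next estimate contains everything that the proof of [1, Proposition 5] establishes.

**Proposition 3.** Every admissible $v$ satisfies
$$C^{\rm lb}\le N(v)\le\max\big(C^{\rm ub},\ T_c\sup v^-+ZGT\big).$$
If the discharging limit is removed, that is, if $|v|$ is replaced by $v^+$ in (1), then $N(v)\le C^{\rm ub}$.

*Proof.* From $v\le g$ we get $v^-\ge g^-$, so $N(v)\ge T_cF$. In the energy balance
$$E_v+E_{v^-}=E_{v^+}\le GT,$$
both terms on the left are nonnegative. Therefore
$$E_v+ZE_{v^-}\le\max(1,Z)\,GT,\qquad T_cv^\pm+ZE_{v^-}\le T_c\sup v^\pm+ZGT .$$
Since $\sup v^+\le G$, the claims follow from (3). ∎

It remains to bound $v^-$. Admissibility alone gives no such bound, and Section IV shows that the duration of the price peaks must play a role.

**Assumption 2.** There are times $0=t_0<t_1<\dots<t_n=T$ and $s_k\in[t_{k-1},t_k)$ such that, for each $k$, the price is constant on $(s_k,t_k)$ and does not exceed this constant on $(t_{k-1},T)$.

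Every tariff with finitely many constant-price periods has this property. Given $t_{k-1}$, take $(s_k,t_k)$ to be the first of the remaining periods that has the highest remaining price. We define
$$\kappa=\max_k\frac{s_k-t_{k-1}}{t_k-s_k},$$
the largest ratio of the wait for such a period to its length.

**Proposition 4.** Under Assumption 2, let $\rho=\max(F,\kappa G)$. For every admissible $v$ there is an admissible $w\ge-\rho$ with $\Phi(w)\le\Phi(v)$.

*Proof.* We clip the discharge at the rate $\rho$ and sell the withheld energy during the periods $(s_k,t_k)$. Let
$$z=\max(v,-\rho),\qquad d=z-v\ge0 .$$
Since $\rho\ge F$, we have $z\le g$. The amount to be resold by time $t_k$ is
$$Q_k=\min\Big(E_d(T),\ \min_{t_k\le t\le T}E_z(t)\Big),\qquad k=0,\dots,n .$$
This sequence is non-decreasing. Since $E_z=E_v+E_d\ge E_d$ and $E_d$ is non-decreasing, the numbers $\delta_k=Q_k-E_d(t_k)$ satisfy
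$$\delta_k\ge0,\qquad\delta_0=\delta_n=0. \tag{5}$$

**i) Each period has room for its share.** We claim that
$$Q_k-Q_{k-1}\le\int_{s_k}^{t_k}(z+\rho). \tag{6}$$
The integrand is nonnegative, so we may assume $Q_{k-1}<Q_k$. Then $Q_{k-1}=E_z(m)$ for some $m\in[t_{k-1},t_k]$. As $Q_k\le E_z(t_k)$, we obtain $Q_k-Q_{k-1}\le\int_m^{t_k}z$. This gives (6) at once if $m\ge s_k$. If $m<s_k$, it gives (6) because
$$\int_m^{s_k}z\le G(s_k-t_{k-1})\le\rho\,(t_k-s_k).$$

**ii) The new control is admissible.** By (6) and continuity, there is $\tau_k\in[s_k,t_k]$ with $\int_{\tau_k}^{t_k}(z+\rho)=Q_k-Q_{k-1}$. Define
$$w=z\ \text{ on }[t_{k-1},\tau_k),\qquad w=-\rho\ \text{ on }[\tau_k,t_k).$$
Then $-\rho\le w\le z\le g$. On $[t_{k-1},\tau_k]$ we have $E_w=E_z-Q_{k-1}\ge0$. On $[\tau_k,t_k]$, the function $E_w$ is non-increasing and ends at $E_z(t_k)-Q_k\ge0$.

**iii) The cost does not increase.** Let $b_k$ be the value of $b$ on $(s_k,t_k)$. By Assumption 2, $b_1\ge\dots\ge b_n$ and $b\le b_k$ on $(t_{k-1},t_k)$. Since $w^+\le z^+=v^+$, equations (2) and (5) give
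$$
\begin{aligned}
\Phi(v)-\Phi(w)&\ge\int b\,(z-w)-\int b\,d\\
&\ge\sum_{k=1}^n b_k(\delta_k-\delta_{k-1})=\sum_{k=1}^{n-1}(b_k-b_{k+1})\,\delta_k\ge0 .\qquad∎
\end{aligned}
$$

**Remark 2.** Two standard devices appear in this proof. The minimum defining $Q_k$ is a time-reversed form of the running minimum used to keep a storage process nonnegative [8]. The summation by parts is the one used in the reference price argument of [4, Theorem 1].

We can now state the main result.

**Theorem 1.** Let Assumption 1 hold.

**i)** For any price, if $C^{\rm c}$ exists, then $C^{\rm c}\ge C^{\rm lb}$.

**ii)** For any price, if the discharging limit is removed from the model, then $J$ is constant on $[C^{\rm ub},\infty)$.

**iii)** In the full model, under Assumption 2, $C^{\rm c}$ exists and
$$C^{\rm lb}\le C^{\rm c}\le\widehat C:=\max\big(C^{\rm ub},\ C^{\rm lb}+ZGT,\ \kappa T_cG+ZGT\big).$$
In particular, the bounds $C^{\rm lb}\le C^{\rm c}\le C^{\rm ub}$ of [1] hold whenever
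$$\max(C^{\rm lb},\ \kappa T_cG)+ZGT\le C^{\rm ub}. \tag{7}$$

*Proof.* **i)** By Proposition 3, $J(C)=+\infty$ for $C<C^{\rm lb}$, whereas $J(C^{\rm c})=J_*<+\infty$.

**ii)** By Proposition 3, every admissible control is feasible once $C\ge C^{\rm ub}$.

**iii)** By Proposition 4, the infimum $J_*$ may be taken over admissible controls $w\ge-\rho$. By Proposition 3, all of these have $N(w)\le\widehat C$. Thus $J(\widehat C)=J_*$, and Proposition 1 and part i) apply. ∎

**Remark 3.** The two algorithms in [1] never return more than $C^{\rm ub}$, so they miss the critical capacity in Examples 1 and 2 below. Under Assumption 2, a valid search interval is $[C^{\rm lb},\widehat C]$.

## IV. Examples

In this section, we show that the upper bound of [1] fails in three different ways. All calculations can be checked by hand.

### A. Setting

We take the parameters of [1, Section V]: $\eta=0.9$, $T_c=12$ h, $Z=3\times10^{-4}$, $K=0.15$ dollars/Wh, $D=800$ W, and $T=24$ h. Prices are in cents/kWh, and in these units $KZ=4.5$. The tariff of [1] is

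- 16.5 from 11 AM to 6 PM,
- 7.8 from 6 AM to 11 AM and from 6 PM to 10 PM,
- 6.1 at all other times.

Unless stated otherwise, the net load $P_{\rm load}-\eta_{\rm pv}P_{\rm pv}$ is 300 W. In every example,
$$M=500\text{ W},\quad G=450\text{ W},\quad ZGT=3.24\text{ Wh},\quad C^{\rm ub}=10800\text{ Wh}.$$
Each example satisfies (H1). Each also satisfies (H2), which reads $0.15<0.312$.

### B. Results

**Example 1 (a load spike).** Start at midnight, and let the net load rise to 2300 W for the last hour. Then $F=1500/0.9$ W, and $v=g$ is admissible because $23G>F$. However,
$$C^{\rm lb}=20000\text{ Wh}>C^{\rm ub},$$
so the two bounds of [1] contradict each other. Here $\kappa=11/7$, and Theorem 1 gives
$$20000\text{ Wh}\le C^{\rm c}\le20003.24\text{ Wh}.$$

**Example 2 (a long wait for the peak).** Keep the net load constant and start at 6 PM. Then $g\equiv G$, $C^{\rm lb}=0$, and $\kappa=17/7$. In Proposition 2, $\beta=0.9\cdot16.5-4.5=10.35$. During the first 17 hours $a\le7.8/0.9<\beta$, and during the last 7 hours $b=\beta<a$.

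Equality in (4) therefore holds exactly for the controls that charge at the rate $G$ for 17 hours and then empty the battery without further charging. Such controls exist, so they are precisely the controls of cost $J_*$. Each has $\sup v^-\ge17G/7$, and hence $N(v)\ge17T_cG/7=91800/7$ Wh. Theorem 1 and Proposition 1 now give
$$C^{\rm ub}=10800\text{ Wh}<13114\text{ Wh}<C^{\rm c}\le\widehat C<13118\text{ Wh}.$$

The error can be made arbitrarily large. If the price is 16.5 for the last $\ell$ hours and 6.1 before, the same argument gives $C^{\rm c}\ge T_cG(T-\ell)/\ell$. This is unbounded as $\ell\to0$, while $C^{\rm ub}$ does not change.

**Example 3 (no critical capacity).** Keep the net load constant, and let the price rise linearly from 6.1 to 16.5. Again $\beta=10.35$, and $a<\beta$ exactly on an interval $[0,\theta)$ with $0<\theta<T$. Charge at the rate $G$ on $[0,\theta)$, and empty the battery at a constant rate on $[T-\varepsilon,T]$. As $\varepsilon\to0$, the value of $\Phi$ tends to the right side of (4). A control of cost $J_*$ must therefore give equality in (4).

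Such a control charges on $[0,\theta)$ and ends empty. It also never discharges, since $b<\beta$ for $t<T$. This is impossible. By Proposition 1, $J(C)>J_*$ for every $C$, so Problem 1 has no solution. Hence Assumption 2 cannot simply be dropped from Theorem 1 iii).

Finally, we return to the basic simulation of [1]. It starts at midnight, so $\kappa=11/7$ and $\kappa T_c+ZT<19\text{ h}<T$. The values reported there are $C^{\rm lb}=2667$ Wh and $C^{\rm ub}=GT=39269$ Wh, so $ZGT<12$ Wh. Condition (7) holds, and Theorem 1 justifies the bounds used in that simulation.

## V. Conclusions

The lower bound of [1] is correct, and one energy balance shows that the upper bound of [1] accounts for the storage and charging limits. That upper bound is false in the full model because it ignores the discharging limit. For piecewise constant tariffs, rescheduling the discharge repairs it with two additional terms, one for load spikes and one for short price peaks. Each term is attained in an example up to the aging allowance $ZGT$. We have not characterized the general price signals for which a critical capacity exists.
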